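# How Many Entries Must Be Read to Solve the Weighted Low Rank Approximation Problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted low-rank approximation asks for a rank-$k$ matrix $X$ that minimizes $\|W\circ(X-A)\|_F^2$ within a factor $1+\epsilon$. Li, Liang, Shi and Song state an $n^{1+o(1)}$ time bound for $n\times n$ inputs in which $W$ and $W\circ A$ have very few distinct rows and columns. We determine how far such a bound can extend when $A$ and $W$ are read entry by entry.

Let $W$ have at most $r$ distinct rows and columns, and let every row and column of the pair $(W,W\circ A)$ occur at least $m$ times, where $rm\le n$. Take $k$ and $\epsilon$ constant, $r$ above a constant, and integer entries of polylogarithmic length. Then the randomized query complexity is $\widetilde\Theta(nr+n^2/m^2)$. For $k\ge2$, the quantum query complexity is $\widetilde\Theta(n\sqrt r+r^2)$. In particular, with unrestricted weights, even a quantum algorithm needs $\widetilde\Omega(n^2)$ queries at rank two.

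The lower bounds are unconditional and hold for every approximation factor. The upper bounds count queries only.

## 1 INTRODUCTION

In weighted low-rank approximation, each entry of the data matrix has its own weight. The problem contains matrix completion and is NP-hard already at rank one [GG11].

**Definition 1.1.** For $n\times n$ matrices $A,W$ and a rank $k$, let
$$\mathrm{cost}(X):=\|W\circ(X-A)\|_F^2,\qquad \mathrm{OPT}:=\inf_{\mathrm{rank}(X)\le k}\mathrm{cost}(X).$$
An *$\alpha$-approximation* is a pair $U,V\in\mathbb R^{n\times k}$ with $\mathrm{cost}(UV^\top)\le\alpha\cdot\mathrm{OPT}$.

Razenshteyn, Song and Woodruff [RSW16] gave a $(1+\epsilon)$-approximation algorithm for weights with $r$ distinct rows and columns. It reads every nonzero entry. Li, Liang, Shi and Song [LLSS25] add the assumption that $W\circ A$ has at most $rp$ distinct rows and columns. They state a running time of $n^{1+o(1)}$ for constant $\epsilon$, $p=n^{o(1)}$, $k^2r=O(\log n/\log\log n)$ and entries of $n^{o(1)}$ bits.

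Such an algorithm sees a vanishing fraction of its input. Its analysis starts from the groups of identical rows and columns, without charging for finding them. This leads to our question.

> *How much of the input must be read, and how much do repeated rows and columns help?*

A *query* at $(i,j)$ returns $(A_{i,j},W_{i,j})$. A quantum algorithm may query in superposition. The *type* of row $i$ is the pair $(W_{i,*},(W\circ A)_{i,*})$, and column types are defined in the same way.

**Definition 1.2.** The class $\mathcal I(n,r,m,b)$ consists of the $n\times n$ instances such that:

- all entries are integers of absolute value at most $2^b$;
- $W$ has at most $r$ distinct rows and at most $r$ distinct columns;
- every row type and column type that occurs does so at least $m$ times;
- if $\mathrm{OPT}=0$, then it is attained (otherwise there is no valid output).

The third condition is vacuous for $m=1$. It allows at most $n/m$ distinct rows, so we always assume $rm\le n$.

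**Theorem 1.3 (Main result).** Fix $k\ge1$ and $\epsilon\in(0,1)$. There is a constant $r_0=r_0(k)$ such that the following holds for $r_0\le r\le n/m$ and $3\le b\le\mathrm{polylog}(n)$. Consider finding a $(1+\epsilon)$-approximation on $\mathcal I(n,r,m,b)$ with probability at least $2/3$.

- **Part 1.** The randomized query complexity is $\widetilde\Theta(nr+n^2/m^2)$.
- **Part 2.** If $k\ge2$, the quantum query complexity is $\widetilde\Theta(n\sqrt r+r^2)$.

Both lower bounds hold for every finite approximation factor. They hold even if $W$ is binary, $|A_{i,j}|\le6$, and $W\circ A$ has at most $r$ distinct rows and columns (that is, $p=1$).

The proof is completed in Section 8. Under the hypotheses of the theorem, the thresholds are as follows.

| Number of queries | Randomized | Quantum, $k\ge2$ |
|---|---|---|
| $n^{2-\Omega(1)}$ | iff $m\ge n^{\Omega(1)}$ | iff $r\le n^{1-\Omega(1)}$ |
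| $n^{1+o(1)}$ | iff $r\le n^{o(1)}$ and $m\ge n^{1/2-o(1)}$ | iff $r\le n^{o(1)}$ |

A bound on $p$ therefore does not lower either complexity. A classical algorithm needs every row and column to be repeated many times. A quantum algorithm needs no repetition in $W\circ A$.

The main lower bound is the quantum term $r^2$. A rank-two solution of an $r\times r$ instance has only $O(r)$ parameters, and a single hidden entry is found with $O(r)$ quantum queries. So neither output size nor search explains this term. We instead build a rank-two completion problem whose solutions carry out a nondeterministic computation on a table of $\widetilde\Omega(r^2)$ numbers stored in $W$.

**Comparison with Previous Works.** The hardness results of [GG11, RSW16] are conditional bounds on time. Ours are unconditional bounds on queries, and hence on time. The $\Omega(n^2)$ classical bound from one hidden entry is folklore [MW17]. We observe that it applies under all the hypotheses of [LLSS25, Theorem 1.2]. That theorem therefore needs more than entry access, for example the groups as part of the input. The folklore example gives only $\Omega(n)$ against quantum algorithms. We know of no earlier superlinear quantum query lower bound for constant-factor weighted approximation at constant rank, and of no earlier tight query bound in terms of $r$ and $m$.

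**Roadmap.** Section 2 discusses related work and Section 3 collects tools. Section 4 treats a hidden block. Section 5 proves the lower bounds $nr$ and $n\sqrt r$, and Section 6 proves the lower bound $r^2$. Sections 7 and 8 give the matching upper bounds. Section 9 concludes.

## 2 RELATED WORK

### 2.1 Weighted Low Rank Approximation

A $2^{\Omega(r)}$ time lower bound is proved in [RSW16] under a hypothesis on random 4-SAT. Woodruff and Yasuda [WY24] study the communication needed to convey a solution, which is a different resource from the number of entries read. Encoding constraints in low-rank completion goes back to Peeters [Pee96]; see also [HMRW14]. Our encoding has rank two, tolerates constant error, and spends one entry of $W$ on each hidden constraint.

### 2.2 Sublinear and Quantum Algorithms

Sampling columns by squared norm is due to Frieze, Kannan and Vempala [FKV04], and sampling from a residual to Deshpande et al. [DRVW06]. Section 8 combines these with the idea of [RSW16] that few parameters describe a near-optimal solution. Song, Woodruff and Zhang [SWZ25] give a sublinear quantum algorithm for the unweighted problem. Chen, Gilyén and de Wolf [CGW24] study quantum algorithms and lower bounds for top eigenvectors.

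### 2.3 Query Lower Bounds

The hidden table in Section 5 is of a kind familiar from clustering [MS17] and quantum graph problems [DHHM06]. Section 6 rests on the lower bound of Belovs and Špalek [BŠ13] for the $t$-sum problem. We follow Aaronson, Ben-David and Kothari [ABK16] in using $t$-sum with logarithmic $t$ as a hard function with short certificates. For recent lower bounds on subgraph detection, see [CGZ26] and its references.

## 3 PRELIMINARY

We write $[n]=\{1,\dots,n\}$ and $B:=W\circ A$, so that $\mathrm{cost}(X)=\|W\circ X-B\|_F^2$. A *solution* is any matrix whose rank is at most the target rank. The pseudo-inverse of $G$ is $G^\dagger$. A tilde hides factors polylogarithmic in $nb/\epsilon$.

Computation between queries is free. Every subroutine is run with failure probability $\delta$, a sufficiently small inverse polynomial in $nb/\epsilon$, so a union bound covers all calls. Bounds on expected queries become worst-case bounds by truncation.

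### 3.1 Lower Bound Tools

**Theorem 3.1 ([Amb02]).** Consider a nonempty relation between the $0$-inputs and the $1$-inputs of a partial Boolean function, in which each input is related to at least $\mu$ others. Let $l_{x,e}$ count the inputs that are related to $x$ and differ from it at position $e$. Suppose $l_{x,e}\,l_{y,e}\le l$ whenever $x,y$ are related and $x_e\ne y_e$. Then the quantum query complexity is $\Omega(\mu/\sqrt l)$.

**Theorem 3.2 ([BŠ13]; [ABK16, Appendix A] for growing $t$).** Let $N$ be a large power of two, $t=\log_2N$ and $M=2N^t$. Deciding whether $y\in\mathbb Z_M^N$ has $t$ distinct positions whose values sum to zero takes
$$\Omega(N^{t/(t+1)}/\sqrt t)=\Omega(N/\sqrt{\log N})$$
quantum queries.

### 3.2 Search and Sampling Tools

**Lemma 3.3 ([BBHT98, DHHM06]).** Suppose an unknown number $\mu$ of $N$ items are marked. A quantum algorithm can find a marked item, or report that there is none, with $\widetilde O(\sqrt{N/(\mu+1)})$ expected queries. It can list all marked items with $\widetilde O(\sqrt{N(\mu+1)})$ queries. It can find the $K$ smallest of $N$ values with $\widetilde O(\sqrt{KN})$ queries.

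The sampling statement below is due to Hamoudi [Ham22]. We give a short proof that also estimates the total mass.

**Lemma 3.4.** Given query access to $w\in\mathbb R_{\ge0}^N$, a quantum algorithm with $\widetilde O(\sqrt{KN})$ queries either reports that $w=0$ or draws $K$ independent indices with probabilities proportional to $w$. If $K$ is at least a large constant times $\theta^{-2}\log(1/\delta)$, it also estimates $\|w\|_1$ within a factor $1\pm\theta$.

*Proof.* For each index $e$, draw the first $K$ arrival times $T_{e,1}<\dots<T_{e,K}$ of an independent rate-one Poisson process. Dividing the times by $w_e$ gives a process of rate $w_e$. The first $K$ arrivals of the merged process all belong to the $K$ indices with the smallest $T_{e,1}/w_e$. Find and query these indices by Lemma 3.3. If $K\ge N$, query everything.

The labels of these $K$ arrivals are the required samples. The time of the last one is $1/\|w\|_1$ times a sum of $K$ independent standard exponentials, and this sum is $(1\pm\theta/2)K$ with probability $1-\delta$. ∎

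### 3.3 Regression and Sign Patterns

**Lemma 3.5 ([CP19]).** Given $G\in\mathbb R^{N\times k}$, a randomized algorithm reads $\widetilde O(k/\eta)$ entries of $y\in\mathbb R^N$ and, with probability $1-\delta$, finds $x$ with $\|Gx-y\|_2^2\le(1+\eta)\min_{x'}\|Gx'-y\|_2^2$.

The cited result has a large constant success probability, and the usual boosting applies. The excess cost of $x$ is $\|G(x-x^*)\|_2^2$, where $x^*$ is optimal. Run the algorithm $O(\log(1/\delta))$ times with accuracy $\eta/9$, and keep the output whose median distance $\|G(x-x')\|_2$ to the other outputs is smallest.

**Lemma 3.6 ([PR93]).** A list of $S$ real polynomials of degree at most $4$ in $D$ variables has at most $(O(S))^D$ sign patterns in $\{-,0,+\}^S$.

## 4 WARMUP

We begin with a block version of the folklore example.

**Lemma 4.1.** Let $k\ge1$ and $m\le n/2$. Any randomized algorithm with a finite approximation factor needs $\Omega(n^2/m^2)$ queries on $\mathcal I(n,1,m,1)$. This holds even if $W\circ A$ has only two distinct rows and columns.

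*Proof.* Split the rows, and also the columns, into $g=\lfloor n/m\rfloor$ intervals of length at least $m$. Let $W$ be all ones. Let $A$ be the indicator of one of the $g^2$ blocks, chosen uniformly. Then $\mathrm{OPT}=0$, and the output must equal $A$. An algorithm with $T$ queries identifies the block with probability at most $(T+1)/g^2$. ∎

For $k\ge2$, one may add the all-ones matrix to $A$, so that neither input has a zero entry.

The next lemma lets us work with small instances of rank one or two.

**Lemma 4.2 (Padding).** Take a possibly rectangular instance with binary weights and target rank $k_0\le k$. Append $k-k_0$ rows and columns whose weights are all one, and use the data $A\oplus I_{k-k_0}$. Then duplicate rows and columns at will, and set the target rank to $k$.

- **Part 1.** If the old instance has a solution of cost zero, so does the new one.
- **Part 2.** A map independent of $A$ and $W$ turns any new solution of cost at most $\tau^2\le1/4$ into an old solution of cost at most $4\tau^2$.

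*Proof.* For Part 1, take the direct sum with the identity and duplicate.

For Part 2, keep one copy of each row and column. Write the result in blocks $X_{11},X_{12},X_{21},X_{22}$, where $X_{11}$ is the old part. Each of $X_{12}$, $X_{21}$ and $X_{22}-I$ has Frobenius norm at most $\tau$, so $\|X_{22}^{-1}\|\le2$. The Schur complement $X_{11}-X_{12}X_{22}^{-1}X_{21}$ has rank at most $k_0$. It differs from $X_{11}$ by at most $2\tau^2\le\tau$ in Frobenius norm. ∎

## 5 LOWER BOUND FROM HIDDEN GROUPS

In this section $A$ is fixed, and the algorithm has to find out which weights each row has.

**Theorem 5.1.** Let $k\ge1$ and $16k\le r\le n/m$. Any finite approximation factor on $\mathcal I(n,r,m,1)$ requires:

- **Part 1.** $\Omega(nr)$ randomized queries;
- **Part 2.** $\Omega(n\sqrt r)$ quantum queries.

The hard instances have binary weights, data in $\{-1,0,1\}$, and at most $r$ row types and $r$ column types.

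*Proof.* Let $d=\lfloor r/8\rfloor$ and $h=\lfloor n/2\rfloor$. Let $\sigma\in\{\pm1\}^{2d}$ be $+1$ on the first $d$ positions and $-1$ on the rest. For a hidden map $\pi:[h]\to[2d]$, build a rank-one instance with $2d$ columns and these rows:

- one anchor row, whose data and weights are all one;
- for each $c\in[2d]$, a fixed row with data $\sigma$ and weight vector $e_c$;
- for each $i\in[h]$, a hidden row with data $\sigma$ and weight vector $e_{\pi(i)}$.

There is exactly one solution of cost zero. Indeed, the anchor forces every row to be constant, and a row with weight vector $e_c$ must then have the value $\sigma_c$.

Pad to rank $k$. Take $m$ copies of each non-hidden row, which gives $(2d+k)m\le n/2$ such rows. Add more copies of the anchor until there are $n$ rows in total. Copy each column at least $m$ times to reach $n$ columns.

Each hidden row has the type of a fixed row. So there are at most $2d+k\le r$ types on each side, and each occurs at least $m$ times. By Lemma 4.2, a valid output reveals every sign $\sigma_{\pi(i)}$. A query to the instance is simulated by $O(1)$ queries to the $h\times2d$ table with rows $e_{\pi(i)}$.

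**Proof of Part 1.** Choose $\pi$ uniformly, and fix a deterministic algorithm making $T\le hd/60$ queries to the table. Call a row *settled* once its $1$ has been found or at least $d/2$ of its cells have been read. A query in an unsettled row finds the $1$ with probability at most $1/d$. So the expected number of settled rows is at most $T/d+2T/d\le h/20$. With probability at least $0.9$, at least $h/2$ rows remain unsettled.

Given the transcript, the values $\pi(i)$ of the unsettled rows are independent, and each is uniform on more than $3d/2$ cells. Each of their signs is therefore guessed with probability at most $2/3$. The success probability is at most $0.1+(2/3)^{h/2}<2/3$. Yao's principle gives the claim.

**Proof of Part 2.** The output determines $\prod_i\sigma_{\pi(i)}$. Relate two tables if one arises from the other by moving the $1$ of a single row into the other half of that row. Related tables have opposite products, and each table is related to $hd$ others.

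If related tables $x,y$ have $x_e=1$ and $y_e=0$, then $l_{x,e}=d$ and $l_{y,e}=1$. Theorem 3.1 gives $\Omega(hd/\sqrt d)=\Omega(n\sqrt r)$. ∎

## 6 LOWER BOUND FROM HIDDEN CONSTRAINTS

We now prove a bound that holds even when $A$ and the groups are known.

**Theorem 6.1.** There is an absolute constant $c_0>0$ with the following property. Fix $k\ge2$, and let $r_0(k)\le r\le n/m$. Each of these tasks takes $\Omega(r^2/\log^7r)$ quantum queries on $\mathcal I(n,r,m,3)$:

- **Part 1.** finding a solution of cost at most $\alpha\cdot\mathrm{OPT}+c_0$, for any finite $\alpha\ge1$;
- **Part 2.** distinguishing $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge c_0$.

The hard instances have binary weights. They share one matrix $A$, with $|A_{i,j}|\le6$. They also share one partition of the rows, and one of the columns, into at most $r$ groups of identical copies.

### 6.1 Boolean Systems at Rank Two

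A *system* consists of variables in $\{0,1\}$ and constraints of three kinds: *units* $z=1$, *sums* $z+z'=z''$, and *implications* $z\le z'$.

**Lemma 6.2.** There is an absolute constant $\tau_0\in(0,1)$ such that every system with $s$ variables and $s'$ sums yields a rank-two instance with $O(s+s')$ rows and columns, binary weights, integer data of absolute value at most $6$, and the following properties.

- **Part 1.** Each possible implication has its own entry of $W$, which is $1$ exactly when the implication is present. Nothing else in the instance depends on the implications.
- **Part 2.** If the system is satisfiable, there is a solution of cost zero with entries of size $O(1)$.
- **Part 3.** In any solution of cost at most $\tau_0^2$, rounding $s$ fixed entries gives a satisfying assignment.

*Proof.* A matrix of rank at most two assigns a vector in $\mathbb R^2$ to each row and each column, and its entries are the inner products. To *prescribe* an entry means to give it weight one and the stated data value. All other weights are zero, and unspecified data values are zero.

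Create three shared rows $a_1,a_2,a_3$ and three shared columns $c_1,c_2,c_3$. In both cases the intended vectors are $(1,0)$, $(0,1)$ and $(1,-1)$. Prescribe the nine resulting inner products.

For each variable $z$, create the following rows and columns. The notation "$c_2:1$" means that the entry shared with $c_2$ is prescribed to be $1$.

| Name | Intended vector | Prescribed entries |
|---|---|---|
| row $u_1$ | $(1+z,\ 1)$ | $c_2:1$ |
| row $u_2$ | $(1+z,\ 1+z)$ | $c_3:0$ |
| column $v_1$ | $(1,\ 1-z)$ | $a_1:1,\quad u_1:2,\quad u_2:2$ |
| column $v_2$ | $(2-z,\ 0)$ | $a_2:0,\quad u_1:2,\quad u_2:2$ |
| column $v_3$ | $(0,\ 2-z)$ | $a_1:0,\quad u_2:2$ |
| column $v_4$ | $(3-z,\ 3-z)$ | $a_3:0,\quad u_1:6$ |
| column $v_5$ | $(2-z,\ 2-z)$ | $a_3:0,\quad u_2:4$ |
| row $u_3$ | $(1,\ z)$ | $c_1:1,\quad v_5:2$ |

Superscripts will indicate the variable. Encode the constraints as follows.

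- For a unit $z=1$, prescribe the entry $(u_3^z,c_2)$ to be $1$.
- For a sum $z+z'=z''$, add a row $w$ with intended vector $(1+z,1+z')$. Prescribe $v_2^z:2$, $v_3^{z'}:2$ and $v_4^{z''}:6$.
- For every pair $z,z'$, set the data at $(u_3^z,v_1^{z'})$ to $1$. Give this entry weight one exactly when $z\le z'$ is a constraint.

Part 1 holds by construction.

**Proof of Part 2.** For $z\in\{0,1\}$ we have $(1+z)(2-z)=2$ and $(2+z)(3-z)=6$. So for any Boolean assignment, the intended vectors match the table and the first two entries of each sum row. The remaining prescribed entries ask for
$$z=1,\qquad(2+z+z')(3-z'')=6,\qquad1+z(1-z')=1.\tag{1}$$
On Boolean values, these are equivalent to the unit, the sum and the implication, respectively.

**Proof of Part 3.** Suppose every prescribed entry is matched within $\tau$, where $\tau$ is a small enough constant. All constants in $O(\tau)$ below are absolute. We use the name of a row or column for its actual vector.

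The submatrix on $a_1,a_2,c_1,c_2$ is invertible. So we can change basis to make $a_1=(1,0)$ and $a_2=(0,1)$ exactly. We will use the stability of nonsingular $2\times2$ linear systems in the following form.

$(\ast)$ Suppose two vectors are within $O(\tau)$ of a fixed basis. A vector whose inner products with them are within $\tau$ of fixed values is within $O(\tau)$ of the solution of the unperturbed system.

By $(\ast)$, the vectors $c_1,c_2,c_3$, and then $a_3$, are within $O(\tau)$ of their intended values.

Now fix a variable. Its vectors are not yet known to be bounded, so we perturb the coefficients of exact equations. Each of $u_1,u_2,v_1,v_2$ has a prescribed entry with a shared vector. Solving that linear equation for one coordinate gives
$$u_1=(x,\ell_1(x)),\quad u_2=(x',\ell_2(x')),\quad v_1=(\ell_3(y),y),\quad v_2=(y',\ell_4(y')).$$
Here $\ell_1,\dots,\ell_4$ are affine functions whose coefficients are within $O(\tau)$ of those of $1$, $x'$, $1$ and $0$. The four entries among these vectors give exact equations, affine in each of their two unknowns, with coefficients within $O(\tau)$ of those of
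$$x+y=2,\qquad x'(1+y)=2,\qquad x'y'=2,\qquad xy'=2.\tag{2}$$

An equation $\lambda_1\xi\zeta+\lambda_2\xi+\lambda_3\zeta+\lambda_4=0$ with $\lambda_1\lambda_4\ne\lambda_2\lambda_3$ says that
$$\begin{pmatrix}\zeta\\1\end{pmatrix}\ \text{ is a nonzero multiple of }\ \begin{pmatrix}-\lambda_2&-\lambda_4\\ \lambda_1&\lambda_3\end{pmatrix}\begin{pmatrix}\xi\\1\end{pmatrix}.$$
All four equations are of this kind. Compose them along $x\to y\to x'\to y'\to x$. We find that $(x,1)^\top$ is an eigenvector of a matrix within $O(\tau)$ of
$$\begin{pmatrix}0&2\\1&0\end{pmatrix}^2\begin{pmatrix}0&2\\1&1\end{pmatrix}\begin{pmatrix}-1&2\\0&1\end{pmatrix}=2\begin{pmatrix}0&2\\-1&3\end{pmatrix}.$$
Hence $x$ is a root of a quadratic whose coefficients are within $O(\tau)$ of those of $x^2-3x+2$. So $x=1+z+O(\tau)$ for some $z\in\{0,1\}$, which we take as the value of the variable.

The first three perturbed equations in (2) now give, in order, $y=1-z+O(\tau)$, $x'=1+z+O(\tau)$ and $y'=2-z+O(\tau)$. Thus $u_1,u_2,v_1,v_2$ are within $O(\tau)$ of their intended values. Apply $(\ast)$ to $v_3,v_4,v_5$ and then to $u_3$, using the pairs in the table. Each pair is linearly independent for both values of $z$. Finally, apply $(\ast)$ to each sum row, using $v_2^z$ and $v_3^{z'}$.

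Every vector was reached in a bounded number of steps, so the errors do not grow with the size of the system. Each prescribed value is therefore within $O(\tau)$ of the inner product of the intended vectors. Both are integers, so they are equal when $\tau\le\tau_0$. By (1), the assignment satisfies the system. The value of $z$ is the integer nearest to the entry $(u_3^z,c_2)$. ∎

### 6.2 Storing a Table in the Weights

*Proof of Theorem 6.1.* Units and sums simulate Boolean circuits with constant overhead. With one variable fixed to $1$, the sum $z+z'=1$ expresses negation. The relation $w=x\wedge y$ holds exactly when there are Boolean $x',y',w'$ with
$$w+x'=x,\qquad w+y'=y,\qquad x'+y'=w'.$$

Let $q$ be a power of two. Set $N=q^2$, $t=\log_2N$, $L=t^2+1$ and $M=2^L=2N^t$. View an input of Theorem 3.2 as a $q\times q$ table $(y_{i,j})$ of $L$-bit numbers.

Build a circuit, independent of the table, whose inputs are $t$ triples $(i_a,j_a,w_a)\in[q]\times[q]\times\mathbb Z_M$. It accepts if the positions $(i_a,j_a)$ are distinct and $\sum_aw_a=0$. For all $a\in[t]$, $i,j\in[q]$, $\ell\in[L]$ and $\beta\in\{0,1\}$, it also computes separate wires
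$$f_{a,i}=\mathbf 1[i=i_a],\qquad g_{a,j,\ell,\beta}=\mathbf 1[\,j\ne j_a,\text{ or bit }\ell\text{ of }w_a\text{ is }\beta\,].$$
The circuit has size $O(tq(L+\log q))=O(q\log^3q)$. Convert it into a system, with a unit that requires acceptance. Then include the implication
$$f_{a,i}\le g_{a,j,\ell,\beta}\qquad\text{exactly when bit }\ell\text{ of }y_{i,j}\text{ is }\beta.$$

Such an implication holds automatically unless $(i,j)=(i_a,j_a)$. The remaining implications say precisely that $w_a=y_{i_a,j_a}$ for every $a$. So the system is satisfiable exactly when the table has a $t$-sum, and every satisfying assignment exhibits one.

Apply Lemma 6.2 and pad to rank $k$. Take the largest $q$ for which the result has at most $r$ rows and $r$ columns. Then $q=\Omega(r/\log^3r)$. Copy every row and column at least $m$ times to reach size $n\times n$. The matrix $A$ and the groups of copies do not depend on the table. Each entry of $W$ depends on at most one table entry, so a query to the instance costs at most two queries to the table.

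Set $c_0=\tau_0^2/4$. By Lemmas 4.2 and 6.2, the following two statements hold.

- If there is a $t$-sum, then some solution has cost zero.
- Any solution of cost at most $c_0$ yields the positions of a $t$-sum, without further queries. In particular, $\mathrm{OPT}\ge c_0$ if there is no $t$-sum.

So the instance lies in $\mathcal I(n,r,m,3)$, and an algorithm for Part 2 decides $t$-sum. An algorithm for Part 1 also decides it: decode $t$ positions from its output and check them with $t$ more queries. Theorem 3.2 now gives the bound $\Omega(q^2/\sqrt{\log q})=\Omega(r^2/\log^7r)$. ∎

**Remark 6.3 (Positive weights).** Zero weights are not needed. Replace the weights $0$ and $1$ by $1$ and $\Lambda$. If there is a $t$-sum, then $\mathrm{OPT}=O(n^2)$, so an $\alpha$-approximation has cost $O(\alpha n^2/\Lambda^2)$ under the original weights. The same lower bound for $\alpha$-approximation follows with a suitable $\Lambda=O(n\sqrt\alpha)$.

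## 7 RANDOMIZED UPPER BOUND

The following algorithm learns $W$, but it never learns the type of most rows.

**Theorem 7.1.** For $k\in[n]$ and $\epsilon\in(0,1)$, a randomized algorithm finds a $(1+\epsilon)$-approximation on $\mathcal I(n,r,m,b)$, with probability at least $2/3$, using
$$\widetilde O\big(nr+nk/\epsilon+n^2/(m^2\epsilon^4)\big)$$
queries.

*Proof.* Let $\eta=\epsilon/20$. Draw multisets $I$ and $J$ of $s=O(\eta^{-2}(n/m)\log n)$ independent uniform rows and columns, and read the submatrix $I\times J$. By Chernoff bounds, with probability $0.99$, every type with $n'$ members is drawn $(1\pm\eta)sn'/n$ times. Assume that this happens.

The pair $(W_{i,j},B_{i,j})$ depends only on the types of $i$ and $j$, and every type was drawn. So the submatrix shows which sampled rows have equal types and which have equal weights. The same holds for columns. Read in full one representative of each distinct row and each distinct column of $W$. This takes $2nr$ queries. It determines $W$, because each row of $W$ is identified by its entries in the representative columns.

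Call $(U,V)$ *uniform* if rows of equal type have equal rows in $U$, and columns of equal type have equal rows in $V$. Any pair can be made uniform without increasing its cost: replace $U$, and then $V$, by the minimum-norm least-squares solution. Uniform pairs on the sample correspond to uniform pairs on the whole instance. For such a pair, $(n/s)^2$ times the sampled cost is within a factor $(1\pm\eta)^2$ of the true cost.

Compute a uniform $(1+\eta)$-approximation on the sample. One exists, since a zero optimum is attained. Its extension $(\bar U,\bar V)$ satisfies
$$\mathrm{cost}(\bar U\bar V^\top)\le(1+\eta)^3(1-\eta)^{-2}\,\mathrm{OPT}.$$
We know the rows $\bar v_j$ of $\bar V$ for $j\in J$. For each $i\in[n]$, apply Lemma 3.5 to
$$\min_{u\in\mathbb R^k}\sum_{j\in J}\big(W_{i,j}\langle u,\bar v_j\rangle-B_{i,j}\big)^2.$$
Each summand depends on $j$ only through its type. So for every $u$, this sum times $n/s$ is within a factor $1\pm\eta$ of the sum over all columns. The resulting matrix $U$ therefore satisfies
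$$\mathrm{cost}(U\bar V^\top)\le(1+\eta)^2(1-\eta)^{-1}\,\mathrm{cost}(\bar U\bar V^\top).$$

Finally, fix $U$ and apply Lemma 3.5 to each column to obtain $V$. The regressions take $\widetilde O(nk/\epsilon)$ queries in total. The overall factor is $(1+\eta)^6(1-\eta)^{-3}\le1+\epsilon$. ∎

## 8 QUANTUM UPPER BOUND

We first learn $W$ exactly, and then improve a solution in rounds. This section assumes no repetition in $W\circ A$.

### 8.1 Learning the Weights

**Lemma 8.1.** An $n\times n$ matrix $W$ with at most $r$ distinct rows and columns can be learned exactly, with high probability, using $\widetilde O(n\sqrt r+r^2)$ expected quantum queries.

*Proof.* Maintain partitions $\mathcal P$ of the rows and $\mathcal Q$ of the columns, both initially trivial. We never separate identical rows or identical columns. Let $\bar i$ and $\bar j$ be the least indices in the parts containing $i$ and $j$, and define the hypothesis $H_{i,j}:=W_{\bar i,\bar j}$. A least index stays least when its part is split. So maintaining $H$ takes at most $r^2$ queries in total.

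In each step, search for an entry with $W_{i,j}\ne H_{i,j}$, and stop if there is none. If $W_{i,j}\ne W_{\bar i,j}$, then column $j$ splits a part of $\mathcal P$. Otherwise $W_{\bar i,j}\ne W_{\bar i,\bar j}$, and row $\bar i$ splits a part of $\mathcal Q$. Learn that column or row in full, and split all parts according to its values. There are at most $2r$ steps.

*Cost of the searches.* Let $W$ have $r_1$ distinct rows and $r_2$ distinct columns, and put
$$\Delta:=(r_1-|\mathcal P|)+(r_2-|\mathcal Q|).$$
Since $H$ has at most $|\mathcal P|$ distinct rows, it differs from $W$ in at least $r_1-|\mathcal P|$ rows. Likewise it differs in at least $r_2-|\mathcal Q|$ columns. So at least $\Delta/2$ entries are wrong, and the search takes $\widetilde O(n/\sqrt{\Delta+1})$ expected queries. As $\Delta\le2r$ drops in every step, these costs sum to $\widetilde O(n\sqrt r)$.

*Cost of learning rows and columns.* To learn a column, query it at one uniformly random row of each part of $\mathcal P$, and predict that value for the whole part. Then list and query all mispredicted rows. Rows are learned symmetrically. The predictions take $O(r^2)$ queries overall.

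Suppose the part containing a given row shrinks from size $c$ to size $c'$ in a step. That row is mispredicted with probability $1-c'/c\le\ln(c/c')$. These terms telescope over the steps. So if $\mu_\ell$ counts the mispredictions in step $\ell$, then $\mathbb E\sum_\ell\mu_\ell\le2n\ln n$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\sum_\ell\sqrt{n(\mu_\ell+1)}\le\sqrt{2rn\,(2n\ln n+2r)}=\widetilde O(n\sqrt r).$$
Lemma 3.3 completes the proof. ∎

### 8.2 Improving a Solution

**Lemma 8.2.** Suppose $W$ is known and has at most $r$ distinct rows and columns. Let $X_0$ be a known solution and $\theta\in(0,0.01]$. With $\widetilde O(nk\sqrt r\,\theta^{-3/2})$ quantum queries, one can find, with high probability, a solution $X_1$ with
$$\mathrm{cost}(X_1)\le\mathrm{OPT}+60\,\theta\cdot\mathrm{cost}(X_0).$$

*Proof.* Let $R:=B-W\circ X_0$ and $C:=\|R\|_F^2=\mathrm{cost}(X_0)$. We can query $R$. If Lemma 3.4 reports $R=0$, return $X_0$.

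**Step 1: a family with few parameters.** Group the rows by their weights. A subscript $a$ restricts a matrix to the rows of group $a$. Let $D_a$ be the diagonal matrix of the weights of that group.

Let $s=\lceil4k/\theta\rceil$. In one *trial*, for each $a$ with $R_a\ne0$, draw $s$ entries of $R_a$ with probabilities proportional to their squares, and read the columns of $R_a$ that contain them. Independently do the same for the column groups, with rows and columns exchanged.

Run $h=\lceil\log_2(1/\delta)\rceil$ trials. If the groups have sizes $n_a$, the sampling takes $\widetilde O(\sum_a\sqrt{n_ans})=\widetilde O(n\sqrt{rs})$ queries. The reading takes $\widetilde O(ns)$ queries.

Let $E_a$ be the span of the columns of $(X_0)_a$ and of the sampled columns of $R_a$. Its dimension is at most $k+sh$. Let $\mathcal F$ consist of the matrices $UV^\top$ such that every $U_a$ has its columns in $E_a$, and $V$ satisfies the corresponding condition for the column groups. The entries of these matrices are quadratic polynomials in $D\le2rk(k+sh)=\widetilde O(rk^2/\theta)$ parameters.

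We claim that with probability $1-\delta$, some $X'\in\mathcal F$ has cost at most $\mathrm{OPT}+2\theta C$. Fix $U,V$ of cost at most $\mathrm{OPT}+\theta C$, and consider one trial. Put $G_a=V^\top D_a$ and $P_a=G_a^\dagger G_a$. Then $P_a$ is an orthogonal projection of rank at most $k$.

Column $j$ of $R_a$ is drawn with probability $q_j=\|R_ae_j\|_2^2/\|R_a\|_F^2$. For the drawn columns $j_1,\dots,j_s$, define
$$\widehat R_a:=\frac1s\sum_{\ell=1}^s\frac{R_ae_{j_\ell}e_{j_\ell}^\top}{q_{j_\ell}},\qquad U_a':=\big((X_0)_aD_a+\widehat R_a\big)G_a^\dagger,$$
with $\widehat R_a=0$ if $R_a=0$. The columns of $U'_a$ lie in $E_a$. Since $B_a=(X_0)_aD_a+R_a$, the Pythagorean theorem gives
$$\|U_a'G_a-B_a\|_F^2=\|B_a(I-P_a)\|_F^2+\|(\widehat R_a-R_a)P_a\|_F^2.$$
The first term is at most $\|U_aG_a-B_a\|_F^2$. For the second, $\widehat R_a$ is unbiased, so
$$\mathbb E\|(\widehat R_a-R_a)P_a\|_F^2\le\frac1s\sum_{j:\,q_j>0}\frac{\|R_ae_j\|_2^2\,\|P_ae_j\|_2^2}{q_j}\le\frac ks\|R_a\|_F^2.$$

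Thus replacing $U$ by $U'$ raises the cost by at most a nonnegative random variable of mean at most $\theta C/4$. Now fix $U'$ and replace $V$ in the same way, using the independent samples for the column groups. By Markov's inequality, the two increases total at most $\theta C$ with probability at least $1/2$. The claim follows, since there are $h$ independent trials.

**Step 2: a net.** For $X\in\mathcal F$, write $Z:=W\circ(X-X_0)$. For all entries $e$ and integers $0\le j\le\lceil n/\theta\rceil$, consider the polynomials
$$Z_e\qquad\text{and}\qquad Z_e^2-(j\theta/n)^2\|Z\|_F^2.$$
They have degree at most $4$ in the $D$ parameters. If two nonzero matrices $Z$ give the same signs, then their normalizations $Z/\|Z\|_F$ differ by at most $\theta/n$ in each entry, and so by at most $\theta$ in Frobenius norm.

Keep one normalized matrix for each sign pattern. By Lemma 3.6, this gives a $\theta$-net $\mathcal N$ for the normalized matrices with $\log|\mathcal N|=O(D\log(n/\theta))$. This step makes no queries.

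**Step 3: estimating inner products.** Draw $K=O(\theta^{-2}\log(|\mathcal N|/\delta))$ entries $e$ with probabilities $R_e^2/C$. By Lemma 3.4, this takes $\widetilde O(n\sqrt K)=\widetilde O(nk\sqrt r\,\theta^{-3/2})$ queries, and it also gives $\widehat C=(1\pm\theta)C$.

For $Y\in\mathcal N$, the variable $Y_e/R_e$ has mean $\langle R,Y\rangle/C$ and second moment at most $1/C$. With probability $1-\delta$, the median-of-means estimates $\mu_Y$ are all within $\theta/\sqrt C$ of these means. Then $|\widehat C\mu_Y-\langle R,Y\rangle|\le3\theta\sqrt C$.

Define $\phi(Z):=\|Z\|_F\,\widehat C\mu_Y$, where $Y$ is the net point of $Z$, and set $\phi(0):=0$. For every $X\in\mathcal F$,
$$|\phi(Z)-\langle R,Z\rangle|\le4\theta\sqrt C\,\|Z\|_F.\tag{3}$$

**Step 4: choosing the solution.** We have $\mathrm{cost}(X)=C+\|Z\|_F^2-2\langle R,Z\rangle$. Among the $X\in\mathcal F$ with $\|Z\|_F\le3\sqrt{\widehat C}$, let $X_1$ minimize $\|Z\|_F^2-2\phi(Z)$ up to an additive $\theta\widehat C$.

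The matrix $X'$ is among these candidates, because $\mathrm{OPT}\le C$ and hence
$$\|W\circ(X'-X_0)\|_F\le\sqrt C+\sqrt{\mathrm{cost}(X')}\le2.01\sqrt C.$$
By (3), the minimized expression is within $25\theta C$ of $\mathrm{cost}(X)-C$ on every candidate. Therefore
$$\mathrm{cost}(X_1)\le\mathrm{cost}(X')+50\theta C+\theta\widehat C\le\mathrm{OPT}+60\theta C.$$
This proves the lemma. ∎

### 8.3 Putting It Together

**Theorem 8.3.** For $k\in[n]$, $\epsilon\in(0,1)$ and $b\ge1$, a quantum algorithm finds a $(1+\epsilon)$-approximation on $\mathcal I(n,r,1,b)$, with probability at least $2/3$, using $\widetilde O(b\,nk\sqrt r\,\epsilon^{-3/2}+r^2)$ queries.

*Proof.* Learn $W$ by Lemma 8.1. The zero matrix has cost at most $n^22^{4b}$. Starting from it, apply Lemma 8.2 with $\theta=\epsilon/240$ for $T=O(b+\log(n/\epsilon))$ rounds. The result $X$ satisfies
$$\mathrm{cost}(X)\le\frac{\mathrm{OPT}}{1-\epsilon/4}+4^{-T}n^22^{4b}\le(1+\epsilon/3)\,\mathrm{OPT}+\frac{\epsilon}{100}.$$

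Round $W\circ X$ entrywise to the nearest integer matrix. Test whether it equals $B$, using $\widetilde O(n)$ queries. If it does, the objective is completely known, and we compute a $(1+\epsilon)$-approximation without further queries.

Otherwise $\mathrm{cost}(X)\ge1/4$, since $B$ is an integer matrix. The displayed bound then forces $\mathrm{OPT}\ge1/10$. Hence $\mathrm{cost}(X)\le(1+\epsilon/3+\epsilon/10)\,\mathrm{OPT}$, and we output $X$. ∎

*Proof of Theorem 1.3.* For Part 1, the lower bound follows from Lemma 4.1 and Theorem 5.1, and the upper bound is Theorem 7.1. For Part 2, the lower bound follows from Theorems 5.1 and 6.1, and the upper bound is Theorem 8.3. All the hard instances have binary weights, data of absolute value at most $6$, and at most $r$ row types and $r$ column types. ∎

## 9 CONCLUSION

At constant rank and accuracy, with short integer entries, we determined up to polylogarithmic factors how many entries weighted low-rank approximation must read. The randomized answer is $nr+n^2/m^2$. From rank two on, the quantum answer is $n\sqrt r+r^2$.

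With entry access, a classical almost linear bound like that of [LLSS25] thus requires every row and column to be repeated $n^{1/2-o(1)}$ times. In either model it requires $r\le n^{o(1)}$, even when $p=1$.

## 10 LIMITATIONS

Our upper bounds allow unlimited computation between queries. They show that the query lower bounds are tight, but they are not bounds on running time. We have not optimized the dependence on $k$, $\epsilon$ or $b$.

Two quantum cases remain open. For $k=1$, our bounds match only when $r=\widetilde O(n^{2/3})$. When $W$ is given in advance, the lower bounds of Sections 5 and 6 do not apply, and we do not know whether the factor $\sqrt r$ is needed.

## 11 SOCIETAL IMPACT

This work is mathematical and uses no data. We see no direct societal risk in it.

## REFERENCES

- [ABK16] S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. STOC 2016. arXiv:1511.01937.
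- [Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. J. Comput. Syst. Sci., 2002.
- [BBHT98] M. Boyer, G. Brassard, P. Høyer, A. Tapp. Tight bounds on quantum searching. Fortschritte der Physik, 1998.
- [BŠ13] A. Belovs, R. Špalek. Adversary lower bound for the k-sum problem. ITCS 2013. arXiv:1206.6528.
- [CGW24] Y. Chen, A. Gilyén, R. de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. arXiv:2405.14765.
- [CGZ26] A. Cornelissen, A. S. Gilani, X. Zhou. A quantum lower bound for triangle finding. arXiv:2611.06751.
- [CP19] X. Chen, E. Price. Active regression via linear-sample sparsification. COLT 2019.
- [DHHM06] C. Dürr, M. Heiligman, P. Høyer, M. Mhalla. Quantum query complexity of some graph problems. SIAM J. Comput., 2006.
- [DRVW06] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. SODA 2006.
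- [FKV04] A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. J. ACM, 2004.
- [GG11] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl., 2011.
- [Ham22] Y. Hamoudi. Preparing many copies of a quantum state in the black-box model. Phys. Rev. A, 2022.
- [HMRW14] M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. COLT 2014.
- [LLSS25] C. Li, Y. Liang, Z. Shi, Z. Song. When can we solve the weighted low rank approximation problem in truly subquadratic time? AISTATS 2025. arXiv:2502.16912.
- [MS17] A. Mazumdar, B. Saha. Query complexity of clustering with side information. NeurIPS 2017.
- [MW17] C. Musco, D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. FOCS 2017.
- [Pee96] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. Combinatorica, 1996.
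- [PR93] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.
- [RSW16] I. Razenshteyn, Z. Song, D. P. Woodruff. Weighted low rank approximations with provable guarantees. STOC 2016.
- [SWZ25] Z. Song, D. P. Woodruff, L. Zhang. Sublinear time quantum sensitivity sampling. Preprint, 2025.
- [WY24] D. P. Woodruff, T. Yasuda. Reweighted solutions for weighted low rank approximation. ICML 2024. arXiv:2406.02431.
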